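# A Short Proof of the Bernstein–von Mises Theorem for Corrected Posteriors in High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Fang and Liu showed that a posterior for high-dimensional regression coefficients becomes asymptotically Gaussian after a Bayesian bootstrap correction. Their proof rests on a strong approximation theorem for the exchangeable bootstrap and on a sub-Weibull maximal inequality. We give a short proof that needs neither. An integration by parts in the bootstrap weights reduces the Gaussian approximation to a law of large numbers, and Bernstein's bound controls the remainder. The same argument covers a single coefficient and a growing subvector, under weaker growth conditions.

## 1 Introduction

Priors that shrink regression coefficients make estimation possible when there are more covariates than observations, but they also bias the posterior. Chen, Fang and Liu (2025), henceforth CFL, remove this bias by adding a randomly weighted correction to each posterior draw. Their main result is a Bernstein–von Mises (BvM) theorem for the corrected draws, stated for one coefficient (their Theorem 4.1) and for a subvector of growing length $J$ (their Theorem 4.2). The Gaussian approximation in their proof comes from a coupling theorem of Fang, Santos, Shaikh and Torgovitsky (2023), whose conditions are checked with a Beta tail bound of Skorski (2023). The remainder is controlled by a maximal inequality of Kuchibhotla and Chakrabortty (2022).

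In this paper, we prove both theorems from two elementary observations. First, the leading term is a sum $n^{-1/2}\sum_i(\omega_i-1)\xi_i$ of scores $\xi_i$ with exponential multipliers $\omega_i$. Integrating by parts in $\omega_i$ bounds its conditional distance to the Gaussian limit in terms of the deviation of
$$\frac1n\sum_{i=1}^n\omega_i\xi_i\xi_i^\top$$
from its mean. This matrix is an i.i.d. average. Second, once the weights are held fixed, the random sums in the remainder have independent sub-exponential terms, so Bernstein's bound applies.

We prove all the estimates involved. Both limit theorems are obtained without quoting any Gaussian approximation or concentration result. To express the approximation as a coupling, we add Kantorovich–Rubinstein duality.

The shorter proof also gives more. Up to logarithms, the permitted length $J$ rises from $n^{1/3}$ to $n^{2/3}$ under bounded third moments, and to $n$ under bounded fourth moments. With bounded sparsity, the restriction on the number of covariates becomes $\log p=o(\sqrt n)$, as for the debiased LASSO.

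One statement needs a small correction: the coupling rate printed in Theorem 4.2 of CFL omits the linearization error of the centering estimator. We prove it with that term included, and as printed for one-step centering estimators. We also show that the term cannot be dropped in general. The limit theorems are unaffected.

Our tools are borrowed from the literature on Stein's method. The integration by parts is the Stein kernel identity for the exponential law (Stein, 1986), used along the interpolation of Slepian (1962). Chernozhukov, Chetverikov, Kato and Koike (2022) and Koike (2024) apply Stein kernels of bootstrap multipliers to maxima and rectangles, and the matrix displayed above is an instance of Example 2.3 in the latter paper. Ledoux, Nourdin and Peccati (2015) and Fathi (2019) bound Wasserstein distances by Stein discrepancies. Our Lemma B.1 is a sup-norm variant of such bounds that allows a singular covariance. The algebraic decomposition is essentially that of CFL. Our contribution is to show that these ingredients suffice.

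Among related results, Lo (1987) and Præstgaard and Wellner (1993) give the classical limit theory of the Bayesian bootstrap, and Yiu, Fong, Holmes and Rousseau (2025) introduce the one-step posterior correction. Rosa (2026) applies Stein's method to the posterior itself to obtain BvM theorems for scalar functionals. Cattaneo, Masini and Underwood (2026) develop general bootstrap couplings, which we compare with our argument in Section 3.3.

Section 2 recalls the procedure, Section 3 states the results, and Section 4 concludes. Appendix A proves the results from two lemmas, which are proved in Appendix B.

## 2 The Posterior Correction Procedure

The data $Z^{(n)}=\{Y_i,X_i\}_{i=1}^n$ follow the model
$$Y_i=X_i^\top\beta_0+\varepsilon_i,\qquad \mathbb E[X_i\varepsilon_i]=0,\qquad X_i\in\mathbf R^p.\tag{1}$$
Here $n,p\ge2$, and both $p$ and the law of $(Y_i,X_i)$ may depend on $n$. Put $\Omega_0=\mathbb E[X_iX_i^\top]$, $\Theta_0=\Omega_0^{-1}$ and $\hat\Omega_n=n^{-1}\sum_iX_iX_i^\top$. Let $\hat\Theta_n$ be an estimator of $\Theta_0$.

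Draw $\beta$ from an exact or approximate posterior $\Pi_\beta(\cdot\mid Z^{(n)})$. Independently of $(Z^{(n)},\beta)$, draw i.i.d. standard exponential variables $\omega_1,\dots,\omega_n$, and let $\bar\omega$ be their average. The weights $W_{ni}=\omega_i/(n\bar\omega)$ are those of the Bayesian bootstrap (Rubin, 1981). The corrected draw of CFL is
$$\tilde\beta=\beta+\hat\Theta_n\sum_{i=1}^nW_{ni}X_i(Y_i-X_i^\top\beta).\tag{2}$$
Replacing $\beta$ by a pilot estimator $\check\beta_n$ and $W_{ni}$ by $1/n$ gives the one-step estimator of Zhang and Zhang (2014) and van de Geer, Bühlmann, Ritov and Dezeure (2014):
$$\check\beta_n+\hat\Theta_n\frac1n\sum_{i=1}^nX_i(Y_i-X_i^\top\check\beta_n).\tag{3}$$
We compare both with the oracle center
$$\beta_n^\dagger=\beta_0+\Theta_0\frac1n\sum_{i=1}^nX_i\varepsilon_i.$$

## 3 Main Theoretical Results

We state one theorem and deduce the two theorems of CFL from it.

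The symbols $P$, $\mathbb E$, $O_P$ and $o_P$ refer to the joint law of the data, the posterior draw and the weights. For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry and $\|\cdot\|_\infty$ is the largest absolute row sum. The matrix $E_J$ consists of $J$ of the columns $e_1,\dots,e_p$ of $I_p$, where $J$ may depend on $n$. The sign $\lesssim$ hides constants that do not depend on $n$.

For $f:\mathbf R^J\to\mathbf R$, let $\mathrm{Lip}(f)$ be its Lipschitz constant with respect to the sup-norm. Define
$$d_W(\mu,\mu')=\sup_{\mathrm{Lip}(f)\le1}\Big|\int f\,d(\mu-\mu')\Big|.$$
The bounded Lipschitz distance $d_{BL}$ is the same supremum restricted to $\sup|f|+\mathrm{Lip}(f)\le1$. Finally, the scores and their covariance matrix are
$$\xi_i=E_J^\top\Theta_0X_i\varepsilon_i,\qquad \Sigma_{0,J}=\mathbb E[\xi_i\xi_i^\top].$$

### 3.1 Bernstein–von Mises Theorem

Below, $\epsilon_n$, $\gamma_n$ and $\delta_n$ are positive sequences tending to zero.

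**Assumption 3.1** (Posterior contraction). *For some constant $C$, $\mathbb E\,\Pi_\beta(\|\beta-\beta_0\|_1\ge C\epsilon_n\mid Z^{(n)})\to0$.*

**Assumption 3.2** (Precision matrix estimator). *$\|\hat\Theta_n\hat\Omega_n-I_p\|_{\max}=O_P(\gamma_n)$ and $\|\hat\Theta_n-\Theta_0\|_\infty=O_P(\delta_n)$.*

**Assumption 3.3** (Centering). *$\hat\beta_n$ is a function of $Z^{(n)}$, and $\Delta_n=\hat\beta_n-\beta_n^\dagger$ satisfies $\sqrt n\|\Delta_n\|_\infty=o_P(1)$.*

**Assumption 3.4** (Sampling and tails). *The observations are i.i.d. and obey (1). For some $K$ not depending on $n$, $\mathbb E\exp(\varepsilon_i^2/K^2)\le2$ and $\max_{j\le p}\mathbb E\exp(X_{ij}^2/K^2)\le2$.*

**Assumption 3.5** (Moments of the scores). *For a fixed $q\in(2,4]$ and a positive sequence $\nu_J$, $(\mathbb E\|\xi_i\|_\infty^q)^{1/q}=O(\nu_J)$.*

Assumptions 3.1–3.3 are Assumptions 4.1–4.3 of CFL. Assumption 3.4 follows from their Assumption 4.4(i)–(iii). Assumption 3.5 with $q=3$ is their Assumption 4.5(ii), and for $J=\nu_J=1$ it is their Assumption 4.4(iv). As in their proofs, the bounds in their Assumption 4.4 are understood to be uniform in $n$. We do not need their Assumption 4.5(i), which bounds the eigenvalues of $\Sigma_{0,J}$.

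Set $\lambda_n=\sqrt{\log p}+n^{-1/2}\log n\log p$, and define
$$r_n=\sqrt n\,\gamma_n\epsilon_n+(\delta_n+\epsilon_n\|\Theta_0\|_\infty)\lambda_n,\qquad \kappa_n=\frac{\nu_J\{J\log^3(2J)\}^{1/4}}{n^{1/2-1/q}}.$$

**Theorem 3.1.** *Let Assumptions 3.1–3.5 hold.*

*(i) If $r_n+\kappa_n\to0$, then*
$$d_{BL}\Big(\mathcal L\big(E_J^\top\sqrt n(\tilde\beta-\hat\beta_n)\mid Z^{(n)}\big),\,N(0,\Sigma_{0,J})\Big)\xrightarrow{P}0.\tag{4}$$

*(ii) On an extension of the probability space, there is a vector $\bar G\sim N(0,\Sigma_{0,J})$, independent of $Z^{(n)}$, with*
$$\big\|E_J^\top\sqrt n(\tilde\beta-\beta_n^\dagger)-\bar G\big\|_\infty=O_P(r_n+\kappa_n).$$

CFL work with the larger rates
$$\bar r_n=\sqrt n\,\gamma_n\epsilon_n+(\delta_n+\epsilon_n\|\Theta_0\|_\infty)\Big(\sqrt{\log p}+\frac{\log^2n\log^2p}{\sqrt n}\Big),\qquad a_n=\bar r_n+\Big(\frac{\nu_J^2J\log^3(1+J)}{n^{1/3}}\Big)^{1/4}.$$
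The next two corollaries are their Theorems 4.1 and 4.2.

**Corollary 3.1.** *Let Assumptions 3.1–3.4 hold with $\bar r_n\to0$. For any $j$ such that $\mathbb E|e_j^\top\Theta_0X_i\varepsilon_i|^3=O(1)$,*
$$d_{BL}\Big(\mathcal L\big(e_j^\top\sqrt n(\tilde\beta-\hat\beta_n)\mid Z^{(n)}\big),\,N(0,\sigma_{0,j}^2)\Big)\xrightarrow{P}0,\qquad \sigma_{0,j}^2=\mathbb E(e_j^\top\Theta_0X_i\varepsilon_i)^2.$$

**Corollary 3.2.** *Let Assumptions 3.1–3.5 hold with $q=3$ and $a_n\to0$. Then (4) holds, and the vector $\bar G$ of Theorem 3.1 satisfies*
$$\big\|E_J^\top\sqrt n(\tilde\beta-\hat\beta_n)-\bar G\big\|_\infty\le O_P(a_n)+\sqrt n\|\Delta_n\|_\infty.\tag{5}$$

CFL state (5) without its last term. The following proposition shows that their version holds for the usual centering estimators, but not for every estimator allowed by Assumption 3.3. It plays no part in the proofs of the results above.

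**Proposition 3.1.** *Let the conditions of Corollary 3.2 hold.*

*(i) If $\hat\beta_n$ is given by (3) with $\|\check\beta_n-\beta_0\|_1=O_P(\epsilon_n)$, then $\sqrt n\|\Delta_n\|_\infty=O_P(r_n)$, so the left side of (5) is $O_P(a_n)$. Such a pilot estimator always exists.*

*(ii) Suppose that $J\to\infty$ and the eigenvalues of $\Sigma_{0,J}$ are bounded. Then, for some $\hat\beta_n$ satisfying Assumption 3.3, no $\bar G\sim N(0,\Sigma_{0,J})$ makes the left side of (5) $O_P(a_n)$.*

Part (ii) applies, for example, to independent standard Gaussian covariates and errors with $p=J\asymp\log n$, a flat prior and $\hat\Theta_n=\hat\Omega_n^{-1}$. There one may take $\epsilon_n=\gamma_n=\delta_n=n^{-1/3}$ and $\nu_J=J$.

### 3.2 Primitive Conditions

Let $s_\beta$ be the number of nonzero entries of $\beta_0$, and let $s_\Theta$ be the largest such number among the rows of $\Theta_0$. For the exact spike-and-slab posterior and the nodewise LASSO, Section 4.2 of CFL leads to the rates
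$$\gamma_n=\sqrt{\log p/n},\qquad \epsilon_n=s_\beta\gamma_n,\qquad \delta_n=s_\Theta\gamma_n.$$
Whenever our assumptions hold with these rates,
$$r_n\le\big\{s_\Theta+s_\beta(1+\|\Theta_0\|_\infty)\big\}\frac{\log p}{\sqrt n}\Big(1+\log n\sqrt{\frac{\log p}n}\Big).$$
If $s_\beta$, $s_\Theta$ and $\|\Theta_0\|_\infty$ are bounded, then $\log p=o(\sqrt n)$ gives $r_n\to0$. This is the condition of van de Geer et al. (2014). By comparison, $\bar r_n\to0$ requires $\log^{5/2}p=o(n/\log^2n)$.

**Remark 3.1.** With $q=4$ and $\nu_J$ bounded, Theorem 3.1 allows $J\log^3(2J)=o(n)$. This range is sharp up to logarithms. Suppose that $\Sigma_{0,J}=I_J$, $J\ge2n$ and $r_n\to0$, and let $H$ be the span of $\xi_1,\dots,\xi_n$. By (A.1) and (A.3) below, $E_J^\top\sqrt n(\tilde\beta-\hat\beta_n)$ lies within sup-distance $o_P(1)$ of $H$. For an independent $G\sim N(0,I_J)$, however,
$$\mathrm{dist}_\infty(G,H)^2\ge \mathrm{dist}_2(G,H)^2/J\sim\chi^2_{J-\dim H}/J,$$
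which exceeds $1/4$ with probability tending to one. The test function $\frac12\min\{1,\mathrm{dist}_\infty(\cdot,H)\}$ then shows that (4) fails. The condition $J/n^2\to0$ mentioned after Theorem 4.2 of CFL appears to be a misprint for $J^2/n\to0$, which is what their Theorem B.3 gives up to logarithms.

### 3.3 Additional Discussions

The usual proof of a bootstrap limit theorem has two stages. One shows that the bootstrap sum is nearly Gaussian with the sample covariance, and then compares that Gaussian law with its population counterpart. For $J=1$, Lyapunov's theorem handles the first stage. For growing $J$, both stages need quantitative versions.

Cattaneo, Masini and Underwood (2026, Theorem 3.3) give a different route under fourth moments, which compares a multiplier sum directly with the sample sum. They too use Gaussian smoothing and symmetrization. Their proof also uses a randomized Lindeberg argument, Taylor expansions controlled by Hermite polynomials, and a conditional Strassen theorem. A further coupling is then needed to reach a Gaussian law.

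For exponential weights these steps can be avoided, because the identity
$$\mathbb E[(\omega-1)u(\omega)]=\mathbb E[\omega u'(\omega)]$$
is exact. It leaves no Taylor remainder. The non-Gaussianity of the weights and the sampling error of the covariance both enter through the single matrix $n^{-1}\sum_i\omega_i\xi_i\xi_i^\top-\Sigma_{0,J}$. Only its largest entry matters, so no matrix concentration is needed.

## 4 Conclusion & Extensions

The BvM theorem for corrected posteriors follows from an integration by parts and standard bounds on expected maxima. The argument uses the exponential form of the Bayesian bootstrap, which is the scheme for which CFL state their theorems. Lemma B.1 extends to independent multipliers that have Stein kernels, with those kernels in place of $\omega_i$ in the matrix $\tau$. It does not cover discrete resampling weights, for which the general couplings cited above remain the appropriate tools.

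## Appendix A. Proofs of Main Results

We first separate the leading term from the remainder. Put
$$m_n=\sum_iW_{ni}X_i\varepsilon_i,\qquad M_n=\sum_i\Big(W_{ni}-\frac1n\Big)(X_iX_i^\top-\Omega_0).$$
The weights sum to one, so $\sum_iW_{ni}X_iX_i^\top=\hat\Omega_n+M_n$. Substituting (1) into (2) gives
$$\tilde\beta-\beta_0=\hat\Theta_nm_n+(I_p-\hat\Theta_n\hat\Omega_n-\hat\Theta_nM_n)(\beta-\beta_0).$$
Since $W_{ni}=\omega_i/(n\bar\omega)$, it follows that
$$E_J^\top\sqrt n(\tilde\beta-\beta_n^\dagger)=T_n+R_{1n}+R_{2n},\qquad T_n=\frac1{\sqrt n}\sum_i(\omega_i-1)\xi_i,\tag{A.1}$$
where
$$
\begin{aligned}
R_{1n}&=(\bar\omega^{-1}-1)\,\frac1{\sqrt n}\sum_i\omega_i\xi_i,\\
R_{2n}&=\sqrt n\,E_J^\top\big\{(\hat\Theta_n-\Theta_0)m_n+(I_p-\hat\Theta_n\hat\Omega_n-\hat\Theta_nM_n)(\beta-\beta_0)\big\}.
\end{aligned}
$$

**Proof of Theorem 3.1.** *Step 1: the leading term.* Let $D_n=d_W(\mathcal L(T_n\mid Z^{(n)}),N(0,\Sigma_{0,J}))$ and $\tau_n=n^{-1}\sum_i\omega_i\xi_i\xi_i^\top$. Lemma B.1, applied given the data with $v_i=\xi_i/\sqrt n$, and Jensen's inequality yield
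$$\mathbb ED_n\le4J^{1/4}\big\{\log(2J)\,\mathbb E\|\tau_n-\Sigma_{0,J}\|_{\max}\big\}^{1/2}.$$
The matrices $\omega_i\xi_i\xi_i^\top$ are i.i.d. with mean $\Sigma_{0,J}$ and largest entry $\omega_i\|\xi_i\|_\infty^2$. Lemma B.2(ii) with $k=J^2$ and $\alpha=q/2$ therefore gives
$$\mathbb E\|\tau_n-\Sigma_{0,J}\|_{\max}\lesssim\sqrt{\log(2J)}\,\nu_J^2\,n^{2/q-1}.$$
Hence
$$\mathbb ED_n\lesssim\kappa_n.\tag{A.2}$$

*Step 2: the remainder.* We have $\bar\omega^{-1}-1=O_P(n^{-1/2})$ and $\mathbb E[\omega_i\xi_i]=0$. By Lemma B.2(ii) with $\alpha=2$,
$$\|R_{1n}\|_\infty=O_P\big(\nu_J\sqrt{\log(2J)/n}\big)=O_P(\kappa_n).$$

Next, $\sum_i\omega_i^2=O_P(n)$ and $P(\max_i\omega_i>2\log n)\le1/n$. So the vectors $(W_{ni})_i$ and $(W_{ni}-1/n)_i$ have Euclidean norm $O_P(n^{-1/2})$ and sup-norm $O_P(\log n/n)$. Each entry $V$ of $X_i\varepsilon_i$ or $X_iX_i^\top$ satisfies $\mathbb E\exp(|V|/K^2)\le2$, by $|xy|\le(x^2+y^2)/2$ and the Cauchy–Schwarz inequality. Applying Lemma B.2(iii) and Markov's inequality given the weights, we obtain
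$$\sqrt n\,\big(\|m_n\|_\infty+\|M_n\|_{\max}\big)=O_P(\lambda_n).$$
Assumptions 3.1 and 3.2 give $\|\beta-\beta_0\|_1=O_P(\epsilon_n)$ and $\|\hat\Theta_n\|_\infty\le\|\Theta_0\|_\infty+O_P(\delta_n)$. By Hölder's inequality,
$$
\begin{aligned}
\|R_{2n}\|_\infty\le{}&\sqrt n\,\|\hat\Theta_n-\Theta_0\|_\infty\|m_n\|_\infty\\
&+\sqrt n\,\big(\|I_p-\hat\Theta_n\hat\Omega_n\|_{\max}+\|\hat\Theta_n\|_\infty\|M_n\|_{\max}\big)\|\beta-\beta_0\|_1=O_P(r_n).
\end{aligned}\tag{A.3}
$$

*Step 3: conclusion.* Every test function for $d_{BL}$ satisfies $|f(x)-f(y)|\le\min\{2,\|x-y\|_\infty\}$. By (A.1), the expectation of the distance in (4) is therefore at most
$$\mathbb ED_n+\mathbb E\min\big\{2,\ \|R_{1n}\|_\infty+\|R_{2n}\|_\infty+\sqrt n\|\Delta_n\|_\infty\big\}.$$
If $r_n+\kappa_n\to0$, this tends to zero by (A.2), Step 2 and Assumption 3.3. This proves (i).

For (ii), Theorem B.1 supplies $\bar G\sim N(0,\Sigma_{0,J})$, independent of $Z^{(n)}$, with $\mathbb E\|T_n-\bar G\|_\infty\le\mathbb ED_n$. Now combine (A.1), (A.2) and Step 2. ∎

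**Proof of Corollaries 3.1 and 3.2.** Since $n,p\ge2$, we have $r_n\lesssim\bar r_n$. For Corollary 3.1, take $E_J=e_j$, $q=3$ and $\nu_1=1$, so that $\kappa_n\lesssim n^{-1/6}$. For Corollary 3.2,
$$\kappa_n^4=\frac{\nu_J^4J\log^3(2J)}{n^{2/3}}\lesssim\Big(\frac{\nu_J^2J\log^3(1+J)}{n^{1/3}}\Big)^2\le a_n^8.$$
Thus $r_n+\kappa_n\lesssim a_n$. Both corollaries follow from Theorem 3.1 and $\hat\beta_n=\beta_n^\dagger+\Delta_n$. ∎

**Proof of Proposition 3.1.** (i) For the estimator (3),
$$\Delta_n=(\hat\Theta_n-\Theta_0)\frac1n\sum_iX_i\varepsilon_i+(I_p-\hat\Theta_n\hat\Omega_n)(\check\beta_n-\beta_0).$$
The bound (A.3), with weights $1/n$ and $\check\beta_n$ in place of $\beta$, gives $\sqrt n\|\Delta_n\|_\infty=O_P(r_n)$.

A pilot estimator comes from the device of Ghosal, Ghosh and van der Vaart (2000). Enumerate $\mathbf Q^p$. Let $\check\beta_n$ be the first point whose $\ell_1$-ball of radius $2C\epsilon_n$ has posterior mass above $1/2$, or zero if there is none. With probability tending to one, the ball of radius $C\epsilon_n$ about $\beta_0$ has mass above $1/2$. In that event such a point exists and the two balls intersect, so $\|\check\beta_n-\beta_0\|_1\le3C\epsilon_n$.

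(ii) Let $c_n=(a_n+J^{-1/2})^{1/2}$, which tends to zero. Both $\hat\beta_n$ and $\hat\beta_n'=\hat\beta_n+n^{-1/2}c_n(1,\dots,1)^\top$ satisfy Assumption 3.3. Let $A_n$ be the average of the coordinates of $E_J^\top\sqrt n(\tilde\beta-\hat\beta_n)$.

The average of the coordinates of an $N(0,\Sigma_{0,J})$ vector has variance $O(1/J)$. A coupling at rate $a_n$ for $\hat\beta_n$ thus forces $A_n=O_P(c_n^2)$, while one for $\hat\beta_n'$ forces $A_n-c_n=O_P(c_n^2)$. These cannot both hold. ∎

## Appendix B. Technical Lemmas and Proofs

**Lemma B.1.** *Let $v_1,\dots,v_n\in\mathbf R^J$ be fixed, and let $\Sigma$ be positive semidefinite. With $\omega_i$ i.i.d. standard exponential, put $T=\sum_i(\omega_i-1)v_i$ and $\tau=\sum_i\omega_iv_iv_i^\top$. Then*
$$d_W\big(\mathcal L(T),N(0,\Sigma)\big)\le4J^{1/4}\big\{\log(2J)\,\mathbb E\|\tau-\Sigma\|_{\max}\big\}^{1/2}.$$

*Proof.* Write $\ell=\log(2J)$, and let $\mathrm{Lip}(f)\le1$. After mollifying, we may assume that $f$ is smooth, so that $\|\nabla f\|_1\le1$. For $h>0$ and $\zeta\sim N(0,I_J)$, set $g(x)=\mathbb Ef(x+h\zeta)$. By Lemma B.2(i), $|g-f|\le2h\sqrt\ell$.

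Differentiating once on $f$ and once on the Gaussian density gives $\partial_j\partial_kg(x)=h^{-1}\mathbb E[\partial_jf(x+h\zeta)\zeta_k]$. For a symmetric matrix $A$, each coordinate of $A\zeta$ has variance at most $J\|A\|_{\max}^2$. By Lemma B.2(i) again,
$$\big|\mathrm{tr}(A\nabla^2g(x))\big|=\frac1h\big|\mathbb E[\nabla f(x+h\zeta)^\top A\zeta]\big|\le\frac1h\mathbb E\|A\zeta\|_\infty\le\frac{2\sqrt{J\ell}}h\|A\|_{\max}.\tag{B.1}$$

Let $G\sim N(0,\Sigma)$ be independent of the $\omega_i$, and put $U_t=\sqrt t\,T+\sqrt{1-t}\,G$. For $0<t<1$,
$$\frac d{dt}\mathbb Eg(U_t)=\frac{\mathbb E[T^\top\nabla g(U_t)]}{2\sqrt t}-\frac{\mathbb E[G^\top\nabla g(U_t)]}{2\sqrt{1-t}}.$$
Since $(xe^{-x})'=(1-x)e^{-x}$, integration by parts gives $\mathbb E[(\omega_i-1)u(\omega_i)]=\mathbb E[\omega_iu'(\omega_i)]$ whenever $u$ and $u'$ are bounded. Apply this to $v_i^\top\nabla g(U_t)$ as a function of $\omega_i$, and sum over $i$:
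$$\mathbb E[T^\top\nabla g(U_t)]=\sqrt t\;\mathbb E\,\mathrm{tr}(\tau\nabla^2g(U_t)).$$
Gaussian integration by parts gives, likewise,
$$\mathbb E[G^\top\nabla g(U_t)]=\sqrt{1-t}\;\mathbb E\,\mathrm{tr}(\Sigma\nabla^2g(U_t)).$$
Therefore
$$\mathbb Eg(T)-\mathbb Eg(G)=\frac12\int_0^1\mathbb E\,\mathrm{tr}\big((\tau-\Sigma)\nabla^2g(U_t)\big)\,dt.$$
By (B.1) and the bound on $|g-f|$,
$$|\mathbb Ef(T)-\mathbb Ef(G)|\le4h\sqrt\ell+\frac{\sqrt{J\ell}}h\,\mathbb E\|\tau-\Sigma\|_{\max}.$$
Take the infimum over $h>0$. ∎

### B.1 Technical Tools

The next lemma collects three standard bounds on expected maxima. Part (ii) is a form of Nemirovski's inequality (see Dümbgen, van de Geer, Veraar and Wellner, 2010), and part (iii) is Bernstein's bound. We include their common proof.

**Lemma B.2.** *Let $\ell=\log(2k)$, and let $V_1,\dots,V_n$ be independent integrable random vectors in $\mathbf R^k$.*

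*(i) A centered Gaussian vector $U\in\mathbf R^k$ with coordinate variances at most $\sigma^2$ satisfies $\mathbb E\|U\|_\infty\le2\sigma\sqrt\ell$.*

*(ii) For $1\le\alpha\le2$,*
$$\mathbb E\Big\|\sum_i(V_i-\mathbb EV_i)\Big\|_\infty\le4\sqrt\ell\,\Big(\sum_i\mathbb E\|V_i\|_\infty^\alpha\Big)^{1/\alpha}.$$

*(iii) If $\mathbb E\exp(|V_{ij}|/L)\le2$ for all $i,j$, then for each $w\in\mathbf R^n$,*
$$\mathbb E\Big\|\sum_iw_i(V_i-\mathbb EV_i)\Big\|_\infty\le L\big(2\|w\|_2\sqrt\ell+\|w\|_\infty\ell\big).$$

*Proof.* Let $\sigma>0$ and $c\ge0$. Suppose that a random vector $U\in\mathbf R^k$ satisfies $\mathbb Ee^{tU_j}\le e^{t^2\sigma^2}$ for all $j$ whenever $c|t|\le1$. Jensen's inequality with $1/t=c+\sigma/\sqrt\ell$ gives
$$\mathbb E\|U\|_\infty\le\frac1t\log\sum_j\mathbb E\big(e^{tU_j}+e^{-tU_j}\big)\le\frac\ell t+t\sigma^2\le2\sigma\sqrt\ell+c\ell.\tag{B.2}$$
The final bound extends to $\sigma=0$ by a limit. Part (i) is the case $c=0$.

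For (ii), symmetrization bounds the left side by $2\mathbb E\|\sum_i\rho_iV_i\|_\infty$, where the $\rho_i$ are independent random signs. Given the $V_i$, (B.2) applies with $c=0$ and $\sigma^2=\sum_i\|V_i\|_\infty^2$, because $\cosh x\le e^{x^2}$. Now use $\sigma\le(\sum_i\|V_i\|_\infty^\alpha)^{1/\alpha}$ and Jensen's inequality.

For (iii), rescale so that $L=1$. For $|t|\le1$, the exponential series gives
$$\mathbb Ee^{tV_{ij}}\le1+t\,\mathbb EV_{ij}+t^2\,\mathbb E(e^{|V_{ij}|}-1)\le\exp(t\,\mathbb EV_{ij}+t^2).$$
By independence, (B.2) applies with $\sigma=\|w\|_2$ and $c=\|w\|_\infty$. ∎

The last tool is Kantorovich–Rubinstein duality in conditional form. It turns a bound on $d_W$ into a coupling and is used only for Theorem 3.1(ii). The statement is a special case of Theorem 3.1 in the arXiv version of Dedecker, Prieur and Raynaud de Fitte (2006).

**Theorem B.1.** *Let $T$ be an integrable random vector in $\mathbf R^J$, let $Z$ be a random element, and let $Q$ be a law on $\mathbf R^J$ with a finite first moment. Suppose the probability space carries a uniform variable independent of $(T,Z)$. Then there is $G\sim Q$, independent of $Z$, such that almost surely*
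$$\mathbb E\big[\|T-G\|_\infty\mid Z\big]\le d_W\big(\mathcal L(T\mid Z),Q\big).$$
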